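# A STATISTICAL DUALITY BETWEEN GAUSSIAN COVARIANCE GRAPHS AND CONCENTRATION GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance graph models place zeros in a normal covariance matrix $\Sigma$, and concentration graph models place them in $\Sigma^{-1}$. We show that this algebraic duality can be carried out on the data. From $n$ observations on $\mathcal N_p(0,\Sigma)$, with $\Sigma$ unknown, we construct $m$ observations whose joint law is exponentially close in total variation to that of a sample from $\mathcal N_p(0,\Sigma^{-1})$. This holds uniformly in $\Sigma$ whenever $(n-p)^{1/3}$ exceeds $p^{1/3}+m^{1/3}$ by a fixed factor. When $n$, $m$ and $p$ grow proportionally, this threshold is sharp for equivariant constructions, and no construction can lower the required $n$ by more than $p+o(n)$. Above the threshold, every procedure for either class of graphs yields a procedure for the other with the same error rates, up to an exponentially small term. To the same accuracy, every linear covariance model acquires a concave log-likelihood and exact conditional tests.

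*Key words and phrases.* Covariance graphs, concentration graphs, dual likelihood, Le Cam deficiency, Wishart distribution, phase transition.

## 1. INTRODUCTION

Let $G$ be a graph on $\{1,\dots,p\}$, and consider a normal distribution with nonsingular covariance matrix $\Sigma\equiv\{\sigma_{ij}\}$ and concentration matrix $\Sigma^{-1}\equiv\{\sigma^{ij}\}$. Two models are attached to $G$ (Cox and Wermuth [6]). For all distinct nonadjacent $i$ and $j$, the *concentration graph model* requires $\sigma^{ij}=0$, while the *covariance graph model* requires $\sigma_{ij}=0$. The map

$$\mathcal N_p(0,\Sigma)\longmapsto\mathcal N_p(0,\Sigma^{-1})\tag{1.1}$$

exchanges the two models, and it exchanges correlations with negated partial correlations.

The statistical theories of the two models are nevertheless quite different. A concentration graph model is a regular exponential family, with a concave log-likelihood and exact conditional tests (Lauritzen [15], Lin et al. [18]). A covariance graph model is in general a curved family. Its likelihood can have several modes (Drton and Richardson [9]), although Zwiernik, Uhler and Richards [22] show that it behaves well in a large region when $n/p$ is large.

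Drton and Perlman [7, 8] develop model selection with error control for both classes in parallel. Even for their simple procedure the parallel is incomplete. They adapt the test statistics to known zeros in $\Sigma^{-1}$, but ask whether and how known zeros in $\Sigma$ can be used in the same way [7, §6].

The standard device for passing between the classes, also discussed in [7, §6], is Kauermann's [14] *dual likelihood*. One inverts the sample covariance matrix and analyzes the result as though it came from a sample on the right side of (1.1). An inverse Wishart matrix is not a Wishart matrix, however, so finite-sample guarantees are lost. Brennan and Bresler [4, §9] proved that the two laws, suitably scaled, merge when $n\gg p^3$, and used this to reverse the sign of the spike in sparse principal component analysis. Theirs is the closest earlier result known to us.

In the present paper we ask how many observations from $\mathcal N_p(0,\Sigma)$ are needed to *simulate* $m$ observations from $\mathcal N_p(0,\Sigma^{-1})$, when nothing is known about $\Sigma$. This is a question about Le Cam's deficiency [16], as is the sample amplification problem of Axelrod et al. [1]. For large $m$ and $p$ of the same order, the answer lies, to first order, between

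$$(p^{1/3}+m^{1/3})^3\qquad\text{and}\qquad p+(p^{1/3}+m^{1/3})^3.\tag{1.2}$$

The upper value is the exact threshold for linearly equivariant methods. Thus a sample size linear in $p$ suffices, with no assumption on sparsity or conditioning. If $p/n\to0$, only a vanishing fraction of the sample is lost.

The construction and the main theorem are given in Section 2. Sections 3 and 4 prove that the construction works, and Section 5 proves the lower bounds. Section 6 draws the consequences for graphical models, including the use of prior zeros in covariance graphs. Section 7 records what remains open.

## 2. METHODOLOGY

Let the $p\times n$ matrix $X$ have independent $\mathcal N_p(0,\Sigma)$ columns, and let $W\equiv XX^t\sim\mathcal W_p(n,\Sigma)$. (An unknown mean costs one further observation.) A *converter* is a Markov kernel, not depending on $\Sigma$, that produces a $p\times m$ matrix $Y$ from $X$. Its *error* is

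$$\sup_\Sigma\ d_{TV}\big(\mathrm{Law}_\Sigma(Y),\ \mathcal N_p(0,\Sigma^{-1})^{\otimes m}\big).\tag{2.1}$$

A converter is *equivariant* if, for every nonsingular $g$ and every $X$ of rank $p$, its output at $gX$ has the law of $(g^t)^{-1}$ times its output at $X$. The distance in (2.1) is then the same for all $\Sigma$. Let $\Delta\equiv\Delta(n,m,p)$ be the infimum of the error over all converters, and let $\Delta_{eq}\ge\Delta$ be the infimum over equivariant ones.

Our converter is defined as follows. For $n>p$ put

$$r\equiv\min(m,p),\quad s\equiv\max(m,p),\quad d\equiv n-p,\quad A\equiv(s-r-1)/2,$$

and choose a large integer $L$. Draw points $0<x_1<\dots<x_r<\lambda_1<\dots<\lambda_L$ from the density

$$\pi(x,\lambda)\ \propto\ f(x,\lambda)\prod_i x_i^{A}\prod_{i<k}(x_k-x_i),\tag{2.2}$$

where

$$f(x,\lambda)\equiv\prod_{i,j}(\lambda_j-x_i)\prod_{j<k}(\lambda_k-\lambda_j)^4\prod_j\lambda_j^{d+s}e^{-\lambda_j/(2L)}.\tag{2.3}$$

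Discard the $\lambda_j$. Independently draw uniformly distributed matrices $O_1$ $(p\times r)$ and $O_2$ $(m\times r)$ with orthonormal columns, and set

$$\xi\equiv O_1\,\mathrm{diag}(\sqrt{x_1},\dots,\sqrt{x_r})\,O_2^t,\qquad Y\equiv W^{-1/2}\xi.\tag{2.4}$$

The matrix $\xi$ does not depend on the data, and its law is invariant under left and right orthogonal transformations. Since $(gWg^t)^{-1/2}=(g^t)^{-1}W^{-1/2}O$ for some orthogonal $O$, the converter is equivariant.

**Theorem 2.1.**

(a) *For every $\varepsilon>0$ there are $c,C>0$ such that $\Delta\le\Delta_{eq}\le Ce^{-cn}$ for all positive integers $n,m,p$ with*

$$(n-p)^{1/3}\ \ge\ (1+\varepsilon)\,(p^{1/3}+m^{1/3}).\tag{2.5}$$

*Now let $n\to\infty$, with $p/n\to\bar p\in(0,\infty)$ and $m/n\to\bar m\in(0,\infty)$.*

(b) *If $\bar p<1$ and $(1-\bar p)^{1/3}<\bar p^{1/3}+\bar m^{1/3}$, then $\Delta_{eq}\to1$.*

(c) *If $1<\bar p^{1/3}+\bar m^{1/3}$, then $\Delta\to1$.*

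**Example 2.2.** For $m=p$, the equivariant threshold is $n/p=9$, and every converter fails if $n/p$ tends to a limit below $8$. For $p/n\to0.01$, the largest attainable value of $m/n$ lies between $0.476$ and $0.483$. For small $\bar p$, parts (a) and (c) identify this largest value as

$$1-3\bar p^{1/3}+3\bar p^{2/3}+O(\bar p).$$

If $p/n\to0$, letting $\varepsilon$ decrease slowly in (a) gives $\Delta\to0$ with $m=(1-o(1))n$.

The origin of (2.2) is as follows, though the proof does not rely on it. The requirement that $W^{-1/2}\xi$ be normal is a deconvolution problem. Its formal solution is the matrix Bessel function ${}_0F_1(\frac{n+m}2;-\frac14\xi^t\xi)$ of Herz [10], which changes sign and so is not a density. By Kaneko's formula [13], the integral of $f$ over all positive $\lambda$ is a polynomial approximation to this function. In (2.2) we keep only the configurations in which every $\lambda_j$ exceeds every $x_i$. We shall show that under (2.5) the two groups of points stay far apart, so that the restriction is harmless.

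Two reductions will be used.

*Padding.* Both $\Delta$ and $\Delta_{eq}$ are nondecreasing in $m$ and in $p$. Indeed, one may discard output columns. One may also append independent standard normal variables to the data and delete the corresponding variables from the output.

*Transposition.* The error of (2.4) depends on $(n,m,p)$ only through $(r,s,d)$. To see this, take $\Sigma=I$. Both laws in (2.1) are left and right orthogonally invariant, so their distance equals the distance between the laws of the singular values. Those of $Y$ are determined by $x$ and by $(O_1^tW^{-1}O_1)^{-1}\sim\mathcal W_r(d+r,I)$. We may therefore assume that $p=s$ and $m=r$.

The cube roots come from the following function. For $a,b,\delta>0$ define

$$P(w)\equiv(w+a)(w+b)(\delta-w),\qquad Z(w)\equiv P(w)/w,\qquad\gamma\equiv\delta-a-b.\tag{2.6}$$

The derivative $Z'(w)=\gamma-2w-ab\delta/w^2$ is strictly concave on $(0,\infty)$, with maximum $\gamma-3(ab\delta)^{1/3}$. By the factorization of $x^3-y^3-z^3-3xyz$, this maximum has the sign of $\delta^{1/3}-a^{1/3}-b^{1/3}$. Hence:

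- If $\delta^{1/3}<a^{1/3}+b^{1/3}$, then $Z'<0$ on $(0,\infty)$, and $Z$ maps $(0,\delta)$ onto $(0,\infty)$.
- If $\delta^{1/3}>a^{1/3}+b^{1/3}$, then $Z'$ has two zeros $0<w_1<w_2<\delta$. The function $Z$ decreases from $\infty$ to $z_1\equiv Z(w_1)>0$, increases to $z_2\equiv Z(w_2)$, and then decreases to $Z(\delta)=0$.

## 3. SEPARATION OF THE TWO GROUPS OF POINTS

In this section and the next we take $p=s$ and $m=r$, so that $d+s=n$, and we assume

$$\frac rn\to a,\quad\frac sn\to b,\quad0<a<b,\quad\delta\equiv1-b,\quad\delta^{1/3}>a^{1/3}+b^{1/3},\quad\frac Ln\to\infty.\tag{3.1}$$

The positive constants $c,C$ do not depend on $n$ and may change from line to line.

**Proposition 3.1.** *Under (3.1), for every $\eta>0$ there is $c>0$ such that, for all large $n$,*

$$\Pr\nolimits_\pi\big[x_r>(z_1+\eta)n^2\ \text{ or }\ \lambda_1<(z_2-\eta)n^2\big]\le e^{-cn}.$$

The loop equation in Step 2 and the exclusion of outliers in Step 4 adapt methods familiar for a single group of eigenvalues (Johansson [12], Borot and Guionnet [2]). Step 3 shows that the two groups cannot touch.

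*Proof.* **Step 1: three estimates.** For large $n$, the density $\pi$ vanishes on the boundary of its cone and decays exponentially, so integration by parts produces no boundary terms. Integrating $\sum_j\partial\pi/\partial\lambda_j$ gives

$$\mathrm E\Big[n\sum_j\lambda_j^{-1}+\sum_{i,j}(\lambda_j-x_i)^{-1}\Big]=\frac12,\qquad\text{hence}\qquad\mathrm E\sum_j\lambda_j^{-1}\le\frac1{2n}.\tag{3.2}$$

Every factor of $\pi$ is log-concave, and the Hessian of $-\log\pi$ dominates $\mathrm{diag}(A/x_i^2,\ n/\lambda_j^2)$. The Brascamp–Lieb inequality [3] bounds $\mathrm{Var}\,F$ by the expected quadratic form of $\nabla F$ in the inverse Hessian. Thus

$$\mathrm{Var}\,F\le\mathrm E\Big[\frac1A\sum_i(x_i\partial_{x_i}F)^2+\frac1n\sum_j(\lambda_j\partial_{\lambda_j}F)^2\Big].\tag{3.3}$$

Next let $y$ be either $x_r$ or $\lambda_1$, with density $e^{-\psi}$ and mode $y_0>0$. Marginals of log-concave functions are log-concave [3], and $n\ge A$, so $\psi(y)+A\log y$ is convex. Therefore $\psi'(y)\ge A(1/y_0-1/y)$ for $y>y_0$, with the reverse inequality for $y<y_0$. For $0<\eta\le1$ and $|y/y_0-1|\ge\eta$, this gives $\psi(y)-\psi((y+y_0)/2)\ge A\eta^2/6$. On integrating,

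$$\Pr[\,|y/y_0-1|\ge\eta\,]\le2e^{-A\eta^2/6}.\tag{3.4}$$

Pass to any subsequence along which the modes of $x_r/n^2$ and $\lambda_1/n^2$ converge, to $t_1$ and $t_2$ in $[0,\infty]$. By (3.4), the variables themselves converge in probability to these limits, so $t_1\le t_2$. Since $A\ge cn$, it also follows from (3.4) that it suffices to prove $t_1=z_1$ and $t_2=z_2$.

**Step 2: a limiting identity.** Put $u_i\equiv x_i/n^2$ and $\ell_j\equiv\lambda_j/n^2$. Let $\mu_n$ give mass $1/n$ to each $u_i$, and let $\nu_n$ give mass $2/(n\ell_j)$ to each $\ell_j$. By (3.2), both have expected total mass at most one. Along a further subsequence, their means converge weakly on $[0,\infty]$ to measures $\mu$ and $\nu$. We discard any atom of $\nu$ at zero.

Let $\varphi$ be smooth, and constant near $0$ and near $\infty$. By (3.2) and (3.3), $\int\varphi\,d\mu_n$ has variance $O(n^{-2})$. So does $\int\varphi\,d\nu_n$ if $\varphi(0)=0$. Uniform approximation now gives

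$$\int\varphi\,d\mu_n\to\int\varphi\,d\mu,\qquad\int\varphi\,d\nu_n\to\int\varphi\,d\nu\quad\text{in probability}\tag{3.5}$$

for all continuous $\varphi$ on $[0,\infty]$, with $\varphi(0)=0$ in the second case. In particular, $\mu$ has mass $a$ and is supported on $[0,t_1]$, while $\nu$ is supported on $[t_2,\infty]$. Define

$$w(z)\equiv\int\frac u{z-u}\,\mu(du),\qquad v(z)\equiv\delta-z\int\frac\ell{\ell-z}\,\nu(d\ell),\tag{3.6}$$

where the integrands are extended to $\infty$ by continuity.

Fix $z<0$ and put $\zeta\equiv n^2z$. Let $U\equiv\sum(x_i-\zeta)^{-1}$ and $T\equiv\sum(\lambda_j-\zeta)^{-1}$, and let $U'$ and $T'$ be the corresponding sums of squares. Integrate by parts with the vector field whose component along each coordinate $y\in\{x_i,\lambda_j\}$ is $y/(y-\zeta)$. The divided difference of this function at $y,y'$ is $-\zeta/[(y-\zeta)(y'-\zeta)]$. After multiplication by $-2\zeta$, the result is

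$$\mathrm E\Big[\zeta^2(U^2+2UT+4T^2)-2A\zeta U-2n\zeta T+\zeta+\zeta^2(U'-2T')+\zeta^2T/L\Big]=0.$$

Divide by $n^2$. By (3.2), the last two terms contribute $O(1/n+n/L)$. By (3.2) and (3.3), the variables $\zeta U/n$ and $2\zeta T/n$ have variance $O(n^{-2})$, and their means tend to $-(w+a)$ and $\delta-v$. Using $\delta+b=1$, we obtain

$$w^2+wv+v^2-\gamma(w+v)+z+ab-\delta(a+b)=0.\tag{3.7}$$

This extends analytically to $\mathbb C\setminus[0,\infty)$. Multiplying by $w-v$ gives

$$zw-P(w)=zv-P(v)\equiv R(z).\tag{3.8}$$

**Step 3: identification of the limit.** Fix any $t\in[t_1,t_2]$. If $t=0$, then $w\equiv0$, and letting $z\uparrow0$ in (3.7) gives $ab=0$, which is false. If $t=\infty$, then $v$ is affine, while $|w|\le a$ on the negative axis, so (3.7) fails as $z\to-\infty$. Thus $0<t<\infty$.

The function $w$ is analytic off $[0,t]$, and $v$ is analytic off $[t,\infty)$. By (3.8), $R$ is therefore analytic on $\mathbb C\setminus\{t\}$. It is bounded at infinity because $w=O(1/z)$, and $R(0)=-P(\delta)=0$.

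Let $z\to t$. By dominated convergence, $(z-t)w$ tends to $\beta_1\equiv t\mu(\{t\})$ within $\mathrm{Re}\,z\ge t$, and $(z-t)v$ tends to $\beta_2\equiv t^2\nu(\{t\})$ within $\mathrm{Re}\,z\le t$. On the common vertical line, (3.7) gives $\beta_1^2+\beta_1\beta_2+\beta_2^2=0$. Hence $\beta_1=\beta_2=0$, and $R=o(|z-t|^{-3})$.

Thus $R$ has at worst a double pole at $t$. If it has a pole, then on the real axis $w(t+)=+\infty$ and $v(t-)=-\infty$, so $R(t+)=+\infty$ and $R(t-)=-\infty$. The pole is then simple, with positive residue. By Liouville's theorem,

$$R(z)=\beta z/(z-t)\qquad\text{for some }\beta\ge0.$$

Suppose that $\beta>0$. Then $w$ is a decreasing bijection from $(t,\infty)$ onto $(0,\infty)$, and $v$ is a decreasing bijection from $(0,t)$ onto $(-\infty,\delta)$. For $0<\omega<\delta$, the numbers $w^{-1}(\omega)$ and $v^{-1}(\omega)$ are the two roots of the quadratic equation $(z-t)(z\omega-P(\omega))=\beta z$. Their product is

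$$w^{-1}(\omega)\,v^{-1}(\omega)=t\,Z(\omega).\tag{3.9}$$

The left side is a product of positive decreasing functions, whereas $Z$ increases on $(w_1,w_2)$. This contradiction shows that $\beta=0$.

Consequently $Z(w(z))=z$ for $z>t$, with $w(\infty)=0$, and $Z(v(z))=z$ for $0\le z<t$, with $v(0)=\delta$. Since $Z$ must be injective on the ranges of these two functions, $w$ agrees with the inverse of $Z$ on $(0,w_1)$, and $v$ agrees with the inverse of $Z$ on $(w_2,\delta]$. It follows that $z_1\le t\le z_2$. As $t$ was arbitrary, $z_1\le t_1\le t_2\le z_2$.

These inverse branches continue $w$ analytically across $(z_1,\infty)$ and $v$ across $(0,z_2)$, with real values. By Stieltjes inversion,

$$\mathrm{supp}\,\mu\subseteq[0,z_1],\qquad\mathrm{supp}\,\nu\subseteq[z_2,\infty].\tag{3.10}$$

For $z_1<z<z_2$, the numbers $w(z)$ and $v(z)$ are the smallest and largest of the three roots of $z\omega=P(\omega)$. The roots sum to $\gamma$, so

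$$2w+v-\gamma<0<w+2v-\gamma\qquad\text{on }(z_1,z_2).\tag{3.11}$$

**Step 4: there are no outliers.** Put

$$\Lambda_1(\tau)\equiv\int\log(\tau-u)\,\mu(du),\qquad\Lambda_2(\tau)\equiv\int\ell\log(1-\tau/\ell)\,\nu(d\ell),$$

for $\tau>z_1$ and $0<\tau<z_2$, respectively. On $(z_1,z_2)$ let

$$\Phi\equiv\tfrac12(b-a)\log\tau+\Lambda_1+\tfrac12\Lambda_2,\qquad\Psi\equiv\log\tau+\Lambda_1+2\Lambda_2.$$

Since $\tau\Lambda_1'=w+a$ and $\tau\Lambda_2'=v-\delta$, the inequalities (3.11) say that $\Phi'<0<\Psi'$.

Suppose that $t\equiv t_1>z_1$. Fix a compact interval $I\subset(z_1,t)$, write $\mathrm{Av}$ for the average over $\tau\in I$, and let $J\equiv[t-\eta,t+\eta]$. For small $\eta$, the interval $J$ lies to the right of $I$, and

$$\Phi^*\equiv\tfrac12(b-a)\log(t+\eta)+\Lambda_1(t+\eta)+\tfrac12\Lambda_2(t-\eta)=\Phi(t-\eta)+O(\eta)<\mathrm{Av}\,\Phi.$$

Relabel the $u_i$ in random order. Given all the other points, $u_i$ has a density on $(0,\ell_1)$ proportional to $e^{n\Phi_i}$, where

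$$\Phi_i(\tau)\equiv\frac An\log\tau+\frac1n\sum_{k\ne i}\log|\tau-u_k|+\frac1n\sum_j\log(1-\tau/\ell_j).$$

Set $\Phi_i=-\infty$ elsewhere. With probability tending to one, $\max u_k\le t+\eta$ and $\ell_1\ge t-\eta/2$. In that case, for $\tau\in J$,

$$|\tau-u_k|\le\max(t+\eta-u_k,\,2\eta),\qquad1-\tau/\ell_j\le1-(t-\eta)/\ell_j.$$

The sums in the resulting bound for $\sup_J\Phi_i$, and those in $\mathrm{Av}\,\Phi_i$, are integrals of fixed continuous functions against $\mu_n$ and $\nu_n$, up to $O(1/n)$ for the omitted point. By (3.5) and (3.10), the bound tends to $\Phi^*$ and the average tends to $\mathrm{Av}\,\Phi$, in probability and uniformly in $i$. Hence, for some $c>0$, with probability tending to one all the events

$$\mathcal E_i\equiv\{I\subset(0,\ell_1),\ \sup\nolimits_J\Phi_i\le\mathrm{Av}\,\Phi_i-c\}$$

occur. The event $\mathcal E_i$ does not involve $u_i$, so Jensen's inequality on $I$ gives

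$$\sum_i\Pr[u_i\in J,\ \mathcal E_i]\le\frac{|J|}{|I|}\,e^{-cn}\,\mathrm E\,\#\{i:u_i\in I\}\longrightarrow0.\tag{3.12}$$

This contradicts $\max u_i\to t$. Therefore $t_1=z_1$.

Now suppose that $t\equiv t_2<z_2$. Take $I\subset(t,z_2)$. For small $\eta$, the interval $J\equiv[t-\eta,t+\eta]\subset(0,\infty)$ lies to the left of $I$, and

$$\Psi^*\equiv\log(t+\eta)+\Lambda_1(t+\eta)+2\Lambda_2(t-\eta)=\Psi(t+\eta)+O(\eta)<\mathrm{Av}\,\Psi.$$

After random relabeling, the conditional density of $\ell_j$ on $(\max u_i,\infty)$ is proportional to $e^{n\Psi_j}$, where

$$\Psi_j(\tau)\equiv\log\tau-\frac{n\tau}{2L}+\frac1n\sum_i\log(\tau-u_i)+\frac4n\sum_{k\ne j}\log|1-\tau/\ell_k|.$$

With probability tending to one, $\max u_i\le t+\eta/2$ and $\min\ell_k\ge t-\eta$. For $\tau\in J$ we then have

$$\tau-u_i\le t+\eta-u_i,\qquad|1-\tau/\ell_k|\le\max(\ell_k-t+\eta,\,2\eta)/\ell_k.$$

As before, the resulting bound for $\sup_J\Psi_j$ tends to $\Psi^*$, and $\mathrm{Av}\,\Psi_j$ tends to $\mathrm{Av}\,\Psi$. The analogue of (3.12) holds because $\mathrm E\,\#\{j:\ell_j\in I\}=O(n)$ by (3.2). This contradicts $\min\ell_j\to t$, so $t_2=z_2$. ∎

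## 4. ACCURACY OF THE DUAL SAMPLE

**Proposition 4.1.** *Under (3.1), the converter (2.4) has error at most $C(n^3/L+e^{-cn})$.*

*Proof.* Take $\Sigma=I$. We show that, after a harmless truncation, the density $h$ of $Y$ nearly satisfies the equation $\nabla h+yh=0$ that characterizes the standard normal density $\phi$.

**Truncation.** Let $\eta\equiv(z_2-z_1)/5$, and let $\Omega$ be the event in Proposition 3.1. Choose smooth functions $\chi_0,\theta_0:\mathbb R\to[0,1]$ such that

- $\chi_0=1$ below $z_1+\eta$ and $\chi_0=0$ above $z_1+2\eta$;
- $\theta_0=0$ below $z_2-2\eta$ and $\theta_0=1$ above $z_2-\eta$.

Put $\chi\equiv\prod_i\chi_0(x_i/n^2)$ and $\theta\equiv\prod_j\theta_0(\lambda_j/n^2)$. Replacing $\pi$ by $\chi\theta\pi/\mathrm E_\pi(\chi\theta)$ changes the law of $Y$ by at most $\Pr_\pi[\Omega]$, so we make this replacement.

The factor multiplying $f$ in (2.2) is the Jacobian for the squared singular values of an $s\times r$ matrix [20, §3.2]. Hence $\xi$ now has Lebesgue density $q(\xi^t\xi)$, where, as a function of the eigenvalues $x$,

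$$q=\text{const}\cdot\chi(x)\int_{(0,\infty)^L}\theta(\lambda)f(x,\lambda)\,d\lambda.\tag{4.1}$$

This is $\det\chi_0(\xi^t\xi/n^2)$ times a polynomial in $\xi^t\xi$. It is therefore smooth and compactly supported in $\xi$.

**Reduction to a differential equation.** The density of $Y$ is $h(y)=\mathrm E[(\det W)^{r/2}q(y^tWy)]$. The weight $(\det W)^{r/2}$ raises the degrees of freedom from $n$ to $n+r$. Thus $h(y)=\text{const}\cdot\mathrm E\,Q(\Gamma y)$, where $\Gamma$ is an $(n+r)\times s$ standard normal matrix and $Q(M)\equiv q(M^tM)$.

Let $\mathcal DQ$ be the $r\times r$ matrix with $(i,k)$ entry $\sum_l\partial^2Q/\partial M_{li}\partial M_{lk}$. Gaussian integration by parts gives

$$\nabla_y\,\mathrm E\,Q(\Gamma y)=y\,\mathrm E\,\mathcal DQ(\Gamma y).$$

By orthogonal invariance, $\mathcal DQ$ depends only on $M^tM$ and is diagonal in an eigenbasis of $M^tM$. Second-order perturbation of the eigenvalues shows that its diagonal entries are $D_iq$, where

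$$D_i\equiv4x_i\partial_i^2+2(n+r)\partial_i+2\sum_{k\ne i}\frac{x_k}{x_i-x_k}(\partial_i-\partial_k),\qquad\partial_i\equiv\partial/\partial x_i.\tag{4.2}$$

(These are Muirhead's operators; compare [20, §7.5].) Let $\mathcal R(M^tM)\equiv\mathcal DQ+QI$, which has eigenvalues $(D_i+1)q$. Then

$$\nabla h+yh=\mathrm E\big[(\det W)^{r/2}\,y\,\mathcal R(y^tWy)\big].$$

The $L^1$ Poincaré inequality for the standard normal law in any dimension [21] states that

$$\int\Big|F-\int F\phi\Big|\,\phi\le\sqrt{\pi/2}\int\|\nabla F\|\,\phi.$$

Apply it to $F=h/\phi$, and substitute $y=W^{-1/2}\xi$. On the support of $q$, the Frobenius norm satisfies $\mathrm E_W\|W^{-1/2}\xi\|^2=\sum x_i/(d-1)\le Cn^2$. Therefore

$$\int|h-\phi|\,dy\le C\int\|\nabla h+yh\|\,dy\le Cn\sum_i\int|(D_i+1)q|\,d\xi.\tag{4.3}$$

**The residual.** Let $T_i\equiv\sum_j(\lambda_j-x_i)^{-1}$, so that

$$\partial_if=-T_if,\qquad\partial_i^2f=f\sum_{j\ne k}\frac1{(\lambda_j-x_i)(\lambda_k-x_i)}.$$

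Direct differentiation of (2.3) gives

$$\frac1f\sum_j\frac\partial{\partial\lambda_j}\frac{\lambda_jf}{\lambda_j-x_i}=nT_i-\Big(\frac12+\frac{x_iT_i}{2L}\Big)-2x_i\frac{\partial_i^2f}f+\Big(rT_i+\sum_{k\ne i}\frac{x_k(T_i-T_k)}{x_i-x_k}\Big).$$

The four terms come, in order, from the powers $\lambda_j^n$, the exponentials, the factors $(\lambda_k-\lambda_j)^4$, and the remaining factors. Comparison with (4.2) yields

$$(D_i+1)f=-2\sum_j\frac\partial{\partial\lambda_j}\frac{\lambda_jf}{\lambda_j-x_i}-\frac{x_iT_i}L\,f.\tag{4.4}$$

Insert (4.4) into (4.1) and integrate by parts in $\lambda$. We obtain $(D_i+1)q=\text{const}\cdot\int\epsilon_if\,d\lambda$, with the same constant as in (4.1), where

$$\epsilon_i\equiv\theta D_i\chi-8x_iT_i\,\theta\,\partial_i\chi+2\chi\sum_j\frac{\lambda_j}{\lambda_j-x_i}\frac{\partial\theta}{\partial\lambda_j}-\chi\theta\,\frac{x_iT_i}L.$$

All four terms vanish unless $\max x_k\le(z_1+2\eta)n^2$ and $\min\lambda_j\ge(z_2-2\eta)n^2$. On that set, $(\lambda_j-x_i)^{-1}\le C(\lambda_j+n^2)^{-1}$. The first three terms also vanish outside $\Omega$. Moreover $|D_i\chi|\le C/n$, because each divided difference $(\partial_i\chi-\partial_k\chi)/(x_i-x_k)$ is $O(n^{-4})$. With $S\equiv\sum_j(\lambda_j+n^2)^{-1}$, it follows that

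$$|\epsilon_i|\le C(n^{-1}+S)\mathbf 1_\Omega+Cn^2S/L.$$

By (3.2) and (3.3), $\mathrm E_\pi S^2=O(n^{-2})$. Proposition 3.1 and the Cauchy–Schwarz inequality now give

$$\int|(D_i+1)q|\,d\xi\le\frac{\mathrm E_\pi|\epsilon_i|}{\mathrm E_\pi(\chi\theta)}\le C(e^{-cn}+n/L).$$

Substitution into (4.3) completes the proof. ∎

*Proof of Theorem 2.1(a).* If the assertion failed, there would be triples satisfying (2.5) with $n\to\infty$ and $n^{-1}\log\Delta_{eq}\to0$. Pass to a subsequence on which $p/n$ and $m/n$ converge. The limits satisfy $(1-\bar p)^{1/3}>\bar p^{1/3}+\bar m^{1/3}$. By padding, we can make them positive and distinct while preserving this strict inequality.

After transposition if necessary, (3.1) holds with sample size $d+s\ge n$ and $L=\lceil e^n\rceil$. Proposition 4.1 then gives $\Delta_{eq}\le Ce^{-cn}$ along the subsequence, a contradiction. ∎

## 5. NECESSARY SAMPLE SIZES

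Both lower bounds follow from one lemma. Here $\Gamma$ denotes a $p\times m$ standard normal matrix.

**Lemma 5.1.** *Let $H\sim\mathcal W_p(k,I)$. Suppose that $p/n\to a$, $m/n\to b$ and $(k-p)/n\to\delta$, where $a,b,\delta\in(0,\infty)$ and $\delta^{1/3}<a^{1/3}+b^{1/3}$. Then there are sets $\mathcal A_n$ of $m\times m$ matrices such that*

$$\Pr[\Gamma^t\Gamma\in\mathcal A_n]\to1,\qquad\sup_{\xi\in\mathbb R^{p\times m}}\Pr[\xi^tH^{-1}\xi\in\mathcal A_n]\to0.$$

*Proof.* We use two standard facts [5, 19]. Consider two independent positive semidefinite $p\times p$ matrices, one of them orthogonally invariant, whose norms stay bounded with probability tending to one and whose spectral distributions converge in probability to nonrandom limits. First, the spectral distribution of their product converges in probability to the free multiplicative convolution of the limits. Second, if neither limit is concentrated at zero, the $S$-transforms multiply.

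In our normalization, a limit law $F$ determines $w(z)\equiv a\int u(z-u)^{-1}F(du)$. If $Z_F$ is the inverse of this function near $w=0$, the $S$-transform is $(w+a)/(wZ_F(w))$. It equals $1/(b+w)$ for the Marchenko–Pastur limit of $\Gamma\Gamma^t/n$, and $\delta-w$ for the limit of $nH^{-1}$.

Let $\mathcal A_n$ consist of the positive semidefinite $M$ of operator norm at most $Cn$ for which the spectral distribution of $M/n$ is within Lévy distance $\varepsilon_n$ of the limit for $\Gamma^t\Gamma/n$. If $C$ is large and $\varepsilon_n\to0$ slowly enough, the first assertion holds.

Suppose that the second fails, so that along a subsequence there are nonrandom $\xi_n$ for which the probability stays bounded away from zero. In operator norm, $\|\xi_n\|^2\le\|H\|\,\|\xi_n^tH^{-1}\xi_n\|$. Hence the matrices $B_n\equiv\xi_n\xi_n^t/n^2$ are bounded, and we may assume that their spectral distributions converge to some $F$.

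The product $nH^{-1}B_n$ has the same nonzero eigenvalues as $\xi_n^tH^{-1}\xi_n/n$. Its limiting spectral distribution is nonrandom, so it must be that of $\Gamma\Gamma^t/n$. Thus $F$ is not concentrated at zero, and its $S$-transform is $1/[(b+w)(\delta-w)]$. In other words, $Z_F$ is the function $Z$ of (2.6).

Under the present assumption, $Z'<0$ and $Z$ maps $(0,\delta)$ onto $(0,\infty)$. Its inverse continues $w$ analytically, with real values, across all of $(0,\infty)$. By Stieltjes inversion, $F$ has no mass there, which is a contradiction. ∎

*Proof of Theorem 2.1(b).* Let $\Sigma=I$, so that $W^{-1/2}X$ is independent of $W$. An equivariant converter has output distributed as $W^{-1/2}\xi$, where $\xi$ is its output at $W^{-1/2}X$. Thus $Y^tY$ is distributed as $\xi^tW^{-1}\xi$, with $\xi$ independent of $W$. Apply Lemma 5.1 with $k=n$, conditionally on $\xi$. ∎

*Proof of Theorem 2.1(c).* Give $\Sigma^{-1}$ the prior $\mathcal W_p(p,I)$. Its posterior is $\mathcal W_p(n+p,(W+I)^{-1})$. Hence, for any converter,

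$$H\equiv(W+I)^{1/2}\Sigma^{-1}(W+I)^{1/2}\sim\mathcal W_p(n+p,I)$$

is independent of $(X,Y)$. With $\xi\equiv(W+I)^{1/2}Y$, we have $Y^t\Sigma Y=\xi^tH^{-1}\xi$.

By Lemma 5.1 with $\delta=1$, the prior average of $\Pr_\Sigma[Y^t\Sigma Y\in\mathcal A_n]$ tends to zero, uniformly over converters. For a true sample from $\mathcal N_p(0,\Sigma^{-1})$, the same event has probability $\Pr[\Gamma^t\Gamma\in\mathcal A_n]\to1$, whatever $\Sigma$ is. Therefore $\Delta\to1$. ∎

## 6. MODEL SELECTION FOR COVARIANCE GRAPHS

Under (2.5), let $Y$ be the output of an equivariant converter with error at most $Ce^{-cn}$, as provided by Theorem 2.1(a). We call $Y$ the *dual sample*. Total variation distance cannot increase under further processing, which gives the following.

**Corollary 6.1.** *Assume (2.5). Take any procedure based on $m$ observations, and apply it to the dual sample. For every $\Sigma$, the law of the result is within $Ce^{-cn}$ in total variation of the law of the original procedure under $\mathcal N_p(0,\Sigma^{-1})$.*

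The covariance graph of $\mathcal N_p(0,\Sigma)$ is the concentration graph of $\mathcal N_p(0,\Sigma^{-1})$, and conversely. A selection method for either class therefore becomes a method for the other. Its overall error rate for incorrect edge inclusion, its false discovery rate and its probability of exact recovery each change by at most $Ce^{-cn}$.

This also compares the intrinsic difficulty of the two selection problems. Let $\mathcal C$ be any class of positive definite $p\times p$ matrices. It might specify a degree bound, a minimal edge strength, or prior information about edges. Let $N_{cov}(\alpha)$ be the smallest positive sample size at which some randomized procedure finds the zero pattern of every $M\in\mathcal C$ with probability at least $1-\alpha$, from observations on $\mathcal N_p(0,M)$. Define $N_{con}(\alpha)$ likewise for observations on $\mathcal N_p(0,M^{-1})$.

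**Corollary 6.2.** *Let $\varepsilon>0$ and $0<\alpha'<\alpha<1$. For all $p\ge p_0(\varepsilon,\alpha-\alpha')$ and all classes $\mathcal C$,*

$$N_{cov}(\alpha)\le p+\Big\lceil(1+\varepsilon)\big(p^{1/3}+N_{con}(\alpha')^{1/3}\big)^3\Big\rceil.\tag{6.1}$$

*The same holds with the two subscripts exchanged.*

*Proof.* We may assume that $N_{con}(\alpha')$ is finite. Apply Corollary 6.1 with $m=N_{con}(\alpha')$ and with $n$ equal to the right side of (6.1). Since $n\ge p$, the term $Ce^{-cn}$ is at most $\alpha-\alpha'$ for large $p$. The other direction is identical. ∎

The bound (6.1) never exceeds $(1+\varepsilon)(5p+4N_{con})+1$. When $N_{con}\gg p$, it is $(1+\varepsilon+o(1))N_{con}$, so even sharp constants transfer.

The same device supplies likelihood inference. Let $\mathcal L$ be a linear space of symmetric matrices, and consider the *linear covariance model* $\Sigma\in\mathcal L$. Covariance graph models and Toeplitz models are examples. A true sample $Y$ from $\mathcal N_p(0,\Sigma^{-1})$ has log-likelihood

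$$\tfrac m2\log\det\Sigma-\tfrac12\,\mathrm{tr}(\Sigma YY^t),\tag{6.2}$$

which is strictly concave in $\Sigma$. This is Kauermann's dual likelihood, with $YY^t/m$ in place of the inverse sample covariance matrix. The projection $\Pi_{\mathcal L}(YY^t)$ onto $\mathcal L$ is sufficient. Hence, under (6.2), the conditional law of any statistic given this projection does not depend on $\Sigma\in\mathcal L$, and it yields a valid p-value. Corollary 6.1 transfers this to the dual sample.

**Corollary 6.3.** *Assume (2.5). For any linear covariance model and any test statistic, the conditional p-value $\hat\pi$ computed from the dual sample satisfies*

$$\Pr\nolimits_\Sigma[\hat\pi\le\alpha]\le\alpha+Ce^{-cn}\qquad\text{for all positive definite }\Sigma\in\mathcal L.$$

**Example 6.4 (Prior information about edges).** Suppose, as in [7, §§5–6], that the true covariance graph $G$ lies between two known graphs, and that $k$ edges of the upper graph $\bar G$ are uncertain. Assume (2.5) and $m\ge p$.

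In the model (6.2) for $\bar G$, each $\sigma_{ij}$ is, up to scale, a canonical parameter of a full exponential family. There is therefore a uniformly most powerful unbiased test of $\sigma_{ij}=0$ in that model [17, §4.4]. It is based on $(YY^t)_{ij}$, conditionally on the diagonal of $YY^t$ and on its entries for the other edges of $\bar G$. Thus it uses all the prior zeros.

Apply these tests to the dual sample at level $\alpha/k$, and include an uncertain edge when its test rejects. The selected graph satisfies

$$\Pr[\hat G\subseteq G]\ge1-\alpha-Ce^{-cn}.$$

The power of each test is within $Ce^{-cn}$ of that of the optimal unbiased test from $m$ true dual observations. This gives one answer, in the range (2.5), to the question of Drton and Perlman.

## 7. CONCLUDING REMARKS

We have shown that the map $\Sigma\mapsto\Sigma^{-1}$ can be applied to a normal sample without knowledge of $\Sigma$, once (2.5) holds. In this range, differences between the theories of covariance graphs and concentration graphs can be removed at a known cost in sample size. That cost is a vanishing fraction of the sample when $p/n\to0$, and it is necessarily a positive fraction when $p/n$ has a positive limit.

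The converter is randomized, but its auxiliary matrix $\xi$ can be drawn before the data are seen. For $m\ne p$ the density (2.2) is log-concave, and by Proposition 4.1 a polynomial value of $L$ gives polynomially small error. We have not analyzed the running time of a particular sampler, and our constants $c$ and $C$ are not explicit.

Three questions remain. We have not located the threshold for unrestricted converters within the interval (1.2), which has length $p$. We have not described the error at the critical boundary. Finally, (2.5) requires $n>2p$, and the sample sizes needed for conversion within special classes of sparse matrices may be smaller.
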